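\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\F}{\mathbb F}
\newcommand{\agg}{\mathrm{Agg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ls}{L^\star}

\title{No Reference Measure Removes the Logarithm\\ from Level-Set Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far level-set aggregation can be improved in agnostic transductive
leave-one-out (LOO) prediction. On classes of VC dimension $d$, the Median of
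Level-Set Aggregation (MLSA) of Qian and Xu has remainder $O(d\log n/n)$, while
the optimal remainder is $d/n$. The method may use any reference measure chosen
after seeing the covariates, and on realizable samples a suitable measure
removes the logarithm. We prove that on agnostic samples no measure does.

For every constant $C$, all large $n$ and all $2\le d\le n^{1/50}$, we construct
one class of VC dimension at most $d$ on which every reference measure and every
stable aggregation rule admit a labeling with
\[
\mathrm{LOO}_S(\mathrm{MLSA})\ \ge\ \frac Cn\min_{h\in\cH}L_S(h)
+\Omega\Bigl(\frac{d\log n}{n}\Bigr).
\]
This holds for every tolerance grid under the absolute and squared losses, and
for every evenly spaced grid under the $0$--$1$ loss. It matches the known upper
bound. The condition $d\ge2$ is necessary, since for $d=1$ we give a measure
with remainder $O(1/n)$. For $d$ above a constant depending on $C$, we prove the
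same lower bound for exponential weights with any prior and temperature, and for
ERM with any label-independent regularizer.
\end{abstract}

\section{Introduction}

In transductive leave-one-out (LOO) prediction, a learner is shown the
covariates of a fixed sample $S=\{(x_i,y_i)\}_{i=1}^n$. Each label is hidden in
turn and predicted from the other $n-1$. Writing $\hat y_i$ for the predictions,
we compare
\[
\Err:=n\,\mathrm{LOO}_S=\sum_{i=1}^n\ell(\hat y_i,y_i)
\qquad\text{with}\qquad
\Ls:=\min_{h\in\cH}\sum_{i=1}^n\ell(h(x_i),y_i).
\]
A multiplicative oracle inequality is a bound $\Err\le C\Ls+R$ that holds for all
labels. We use this unnormalized scale from now on, and call $R$ the remainder.

For binary classes of VC dimension $d$, the best bounds come from orienting
graphs. \citet{hlw} obtained $\Err\le d$ when $\Ls=0$, and \citet{long} obtained
$\Err\le15(\Ls+d)$ in general. \citet{mqz} recently sharpened this to
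$\Ls+O(\sqrt{d\Ls}+d)$. The last two rules are defined through an orientation
of the whole Boolean cube.

A second line of work aggregates the hypotheses themselves. \citet{qx} proposed
the Median of Level-Set Aggregation (MLSA). For each tolerance $t$ in a grid, it
lets the hypotheses within $t$ of the training optimum vote, and it returns the
median of these votes. With the counting measure on $\cH$, it achieves
$\Err\le16\Ls+400\,d\log n$. For finite classes, leading constant one has since
been obtained by \citet{hrw}, for exponential weights under strongly convex
losses, and by \citet{gq}, for bounded losses with an extra square-root term.
All of these bounds pay $\log|\cH|$, which can be of order $d\log n$.

The general theorem of \citet{qx} allows any reference measure on $\cH$, and
there is good reason to hope that a better measure removes the logarithm. Every
subgraph of the one-inclusion graph has average degree at most $2d$ \citep{hlw}.
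So the hypotheses can be listed in such a way that each has at most $2d$ earlier
neighbors. If the $j$th hypothesis receives mass $3^{-j}$, then MLSA with
weighted majority and tolerance zero makes at most $2d$ mistakes on every
realizable sample. This is the regularizer that \citet{asilis} extracted from
\citet{dss}. Priors built from the covariates are also effective for unbounded
losses \citep{qrz}. The closest negative results that we know of concern
realizable multiclass problems and regularizers that do not see the training
covariates \citep{asilis,jad}. They do not apply to binary classes with
transductive priors.

Our goal is a lower bound against all reference measures at once. The class is
fixed first. The learner then chooses a measure, an aggregation rule and a grid,
with full knowledge of the class and the covariates. Only the labels are chosen
afterwards. The difficulty is that the median is robust: the same held-out points
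must be mispredicted at half of the tolerances.

The proof looks for a \emph{ladder}, a sequence of about $d\log n$ sets of
hypotheses. At each of many common points, the hypotheses of one set that err
there outweigh all earlier sets together. We show that every measure on our class
has a ladder, and that the labels can arrange its sets at consecutive loss
levels. Hiding one of the common points then moves the erring hypotheses down by
one unit of loss, where they win the vote.

We prove the following results, for any fixed leading constant $C$.
\begin{enumerate}
\item For $2\le d\le n^{1/50}$, MLSA has remainder $\Omega(d\log n)$ for every
measure and every stable aggregation rule. This holds for evenly spaced grids in
classification (Corollary~\ref{cor:class}) and for all grids in regression
(Corollary~\ref{cor:reg}). If all tolerances are $o(d\log n)$, the remainder is
at least $n^{3/4}$ (Theorem~\ref{thm:main}).
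\item In classification, no grid of distinct integers gives a bounded remainder
for $d=3$ (Theorem~\ref{thm:integer}). For $d=1$, a suitable measure gives
$\Err\le4\Ls+12$ (Proposition~\ref{prop:one}).
\item Knowing $\Ls$ in advance does not restore the optimal rate. For a regression
class of pseudo-dimension at most $3$ and any evenly spaced grid, MLSA has
$\Err=\Omega(\log\log n)$ on a sample with $\Ls=2$ (Theorem~\ref{thm:tuned}).
\item Exponential weights and regularized ERM have remainder $\Omega(d\log n)$
for every prior, temperature and regularizer, even when these are tuned to $\Ls$
(Theorem~\ref{thm:ew}).
\end{enumerate}

Section~\ref{sec:setup} defines the family of algorithms.
Section~\ref{sec:ladder} builds the class and proves the general lower bound.
Sections~\ref{sec:class} and~\ref{sec:reg} apply it to classification and
regression, and Section~\ref{sec:ew} treats exponential weights.

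\section{Problem Setup}\label{sec:setup}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, and logarithms are natural
unless a base is shown. As in \citet{qx}, the median of $J$ numbers is the
$\lceil J/2\rceil$th smallest.

\medskip
We identify the covariates with the \emph{points} $i\in[n]$, so a class is a
finite set $\cH\subseteq\cY^n$ and a labeling is a vector $y\in\cY^n$. The loss
is $\ell(u,v)=|u-v|^p$ with $p\in\{1,2\}$. In \emph{classification},
$\cY=\{0,1\}$ and this is the $0$--$1$ loss. In \emph{regression}, $\cY=[0,1]$.
A construction on fewer than $n$ points is padded with points at which all
hypotheses and labels are $0$. Put
\[
L(h)=\sum_{j}\ell(h(j),y_j),\qquad L_{-i}(h)=\sum_{j\ne i}\ell(h(j),y_j),\qquad
\cH_{t,i}=\{h: L_{-i}(h)\le\min_{\cH}L_{-i}+t\}.
\]
The \emph{excess} of $h$ is $L(h)-\Ls$.

\begin{definition}\label{def:mlsa}
Let $c\ge1$. A \emph{$c$-stable instance} of MLSA consists of a measure $\mu$
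with positive finite mass on each hypothesis, a finite nonempty multiset
$\cT\subset[0,\infty)$, and a $\cY$-valued rule $\agg$ such that
\begin{equation}\label{eq:stable}
\ell(\agg(\cG,i),v)\le\frac{c}{\mu(\cG)}\sum_{h\in\cG}\mu(h)\,\ell(h(i),v)
\end{equation}
for all nonempty $\cG\subseteq\cH$, $i\in[n]$ and $v\in\cY$. Its prediction
$\hat y_i$ is the median of the votes $\agg(\cH_{t,i},i)$, $t\in\cT$.
\end{definition}

Condition~\eqref{eq:stable} is the aggregation assumption of \citet{qx}. Weighted
majority satisfies it with $c=2$, and weighted averaging with $c=1$. The three
ingredients may depend arbitrarily on the class and the covariates.

Let $t_{\max}=\max\cT$. We call a grid \emph{regular} if at least half of its
entries are at least $t_{\max}/2$. Every arithmetic progression is regular, and
this includes all the grids used by \citet{qx}.

We use \eqref{eq:stable} only through the next lemma. Suppose that $y_i>0$ and
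that every hypothesis takes the value $0$ or $y_i$ at $i$. We say that the
tolerance $t$ \emph{fails at $i$} if
\[
\mu\{h\in\cH_{t,i}:h(i)=0\}>4c\,\mu\{h\in\cH_{t,i}:h(i)=y_i\}.
\]

\begin{lemma}\label{lem:fail}
If at least half of the entries of $\cT$ fail at $i$, then
$\ell(\hat y_i,y_i)\ge\ell(0,y_i)/4$.
\end{lemma}

\begin{proof}
For a failing $t$, \eqref{eq:stable} with $v=0$ gives
$\agg(\cH_{t,i},i)^p<y_i^p/4\le(y_i/2)^p$. At least half of the votes are
therefore below $y_i/2$, and so is their median.
\end{proof}

\section{Ladders of Level Sets}\label{sec:ladder}

Fix $C,c\ge1$ and define the constants
\[
m=\lceil16C\rceil+10,\qquad \Lambda=\lceil8mc\rceil+1,\qquad K=\lceil4c\rceil+2 .
\]
The construction has two parameters, an integer $r\ge1$ and a power of four $q$.
Set
\[
D=\lfloor\log_\Lambda\sqrt q\rfloor,\qquad M=rD,\qquad P=q^{3/2}.
\]
The ladder will have length $M$. We assume throughout that
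\begin{equation}\label{eq:adm}
D\ge8\qquad\text{and}\qquad5M^2\le\sqrt q .
\end{equation}
In particular, $\sqrt q\ge\max\{8mc,4r\}$ and $q\ge\max\{4rM,r^2M\}$.

Let $\F=\F_{q^2}$, and let $\mathrm{Tr}:\F\to\F_q$ be the trace. For $z\in\F^r$,
let $p_z(x)=\sum_{j=1}^rz_jx^{j-1}$. The \emph{core class} has one hypothesis for
each triple
\[
(z,k,a)\in\F^r\times[r]\times\F^r .
\]
We call $z$ its \emph{root} and $(z,k)$ its \emph{block}. There are two kinds of
points.
\begin{itemize}
\item A \emph{test} is a triple $(x,\lambda,v)\in\F\times\F\times\F_q$. A root
$z$, and each hypothesis with that root, \emph{marks} the test if
$\mathrm{Tr}(\lambda p_z(x))=v$. Each test consists of $q^3$ identical points. A
hypothesis is $0$ on them if it marks the test, and $1$ otherwise.
\item An \emph{address} is a tuple
$(x,w,k',j,\alpha)\in\F\times\F\times[r]\times[r]\times\F$. It consists of $M$
identical points. The hypothesis $(z,k,a)$ is $1$ on them if $p_z(x)=w$, $k=k'$
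and $a_j=\alpha$, and $0$ otherwise.
\end{itemize}
There are $q^8$ test points and $q^6r^2M\le q^7$ address points. Each hypothesis
marks exactly $q^4$ tests and equals $1$ on exactly $q^2rM$ address points.
Distinct triples differ on some address. The learner will err on the test points,
and the labels of the address points will control the level sets.

Two distinct polynomials $p_z$ agree at fewer than $r$ arguments. Our use of this
fact follows the small-bias spaces of \citet{aghp} for the tests, and the
superimposed codes of \citet{ks} for the addresses.

\begin{lemma}\label{lem:cover}
Any $B$ distinct roots together mark at least a fraction $(1+q/B+r/q)^{-1}$ of the
$q^5$ tests.
\end{lemma}

\begin{proof}
Let $N$ count the given roots that mark a uniformly random test. Then
$\mathbb EN=B/q$. If $p_z(x)\ne p_{z'}(x)$, then
$\mathrm{Tr}(\lambda(p_z(x)-p_{z'}(x)))$ is uniform on $\F_q$. Hence two distinct
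roots both mark the test with probability at most $q^{-1}(q^{-1}+rq^{-2})$. It
follows that $\mathbb EN^2\le B/q+(B/q)^2(1+r/q)$. Now use
$\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$.
\end{proof}

\subsection{Every Measure Has a Ladder}

Each block is a tree. For $j\in[r]$, a \emph{node} of depth $j$ is the set of
hypotheses with prescribed values of $(z,k,a_1,\dots,a_j)$. A block has $q^2$
children, namely its nodes of depth $1$, and each node of depth less than $r$ has
$q^2$ children as well. Children of the same parent are \emph{siblings}.

\begin{definition}
A \emph{ladder} is a sequence $R_0,\dots,R_{M-1}$ of disjoint nonempty sets of core
hypotheses, called \emph{rungs}, with the following properties. Each rung is a
union of nodes, at most $P$ roots occur in total, and all nodes used within any
one block are siblings. A test is \emph{climbing} if
\begin{equation}\label{eq:climb}
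\mu\{h\in R_s: h\text{ marks the test}\}>4c\,\mu(R_0\cup\dots\cup R_{s-1})
\qquad\text{for }1\le s<M .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:ladder}
For every positive measure $\mu$ on the core, there is a ladder with at least
$mq^4/2$ climbing tests, each marked by some member of $R_0$.
\end{lemma}

\begin{proof}
The \emph{scale} of a node $u$ is $\lfloor\log_2\mu(u)\rfloor$. Take a maximal
family of nodes with pairwise distinct roots and pairwise distinct scales.

\medskip\noindent\emph{Case 1: the family has at least $P$ nodes.}
Sort it by increasing scale. Let $B=4Mq$ and $g=\lceil\log_2(8c)\rceil\le q$. Put
the first $B$ nodes in $R_0$, skip $g$ nodes, put the next $B$ in $R_1$, and so on.
This uses at most $M(B+g)\le5M^2q\le P$ nodes, and the result is a ladder.

Let $s\ge1$, and let $\sigma$ be the largest scale used before $R_s$. The scales
are distinct, so the earlier rungs have total mass less than $2^{\sigma+2}$. Each
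node of $R_s$ has mass at least $2^{\sigma+g+1}\ge4c\,2^{\sigma+2}$. Thus any test
that is marked in every rung is climbing. By Lemma~\ref{lem:cover}, one rung
leaves at most a fraction $q/B+r/q\le1/(2M)$ of the tests unmarked. So at least
$q^5/2\ge mq^4/2$ tests are marked in all rungs.

\medskip\noindent\emph{Case 2: the family has fewer than $P$ nodes.}
Let $\Sigma$ be its set of scales, and call a root \emph{free} if it does not occur
in the family. By maximality, every node with a free root has its scale in
$\Sigma$.

Fix a free root $z$ and an index $k\in[r]$, and descend the block $(z,k)$ as
follows. At step $j$, at least $q^2/P=\sqrt q$ children of the current vertex
share a scale $\sigma_{k,j}$. Let $U_{k,j}$ be a set of $\sqrt q$ such children,
and move to one of them. The nodes of $U_{k,j+1}$ lie inside one node of
$U_{k,j}$, so $\sqrt q\,2^{\sigma_{k,j+1}}<2^{\sigma_{k,j}+1}$. Both sides are
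powers of two, and therefore
\[
\sqrt q\,2^{\sigma_{k,j+1}}\le2^{\sigma_{k,j}} .
\]

A ladder may use only one set of siblings from each block. We assign depths to
blocks greedily, as in the moving-knife procedure of \citet{ds}. For
$j=1,\dots,r$, let $k_j$ maximize $\sigma_{k,j}$ over
$k\notin\{k_1,\dots,k_{j-1}\}$, and put $\sigma_j=\sigma_{k_j,j}$. Since $k_{j+1}$
was available at step $j$,
\begin{equation}\label{eq:sep}
\sqrt q\,2^{\sigma_{j+1}}\le2^{\sigma_{k_{j+1},j}}\le2^{\sigma_j}.
\end{equation}
Call $(\sigma_1,\dots,\sigma_r)\in\Sigma^r$ the signature of $z$. There are at
least $q^{2r}-P\ge q^{2r}/2$ free roots and at most $q^{3r/2}$ signatures. As
$q^{r/2}/2\ge m$, we can fix $m$ free roots with the same signature.

We make one rung for each pair $(j,e)$ with $j\in[r]$ and $0\le e<D$. Each of the
$m$ roots contributes $\Lambda^e$ nodes from its set $U_{k_j,j}$. These choices can
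be made disjoint, because $\sum_{e<D}\Lambda^e\le\Lambda^D\le\sqrt q$. Order the
rungs by decreasing $j$, and by increasing $e$ for fixed $j$. This is a ladder.

If $R_s$ corresponds to $(j,e)$, let $\nu_s=\Lambda^e2^{\sigma_j}$. Each of the $m$
roots contributes mass in $[\nu_s,2\nu_s)$ to $R_s$. By \eqref{eq:sep} and
$\sqrt q\ge\Lambda^D$, we have $\nu_s\ge\Lambda\nu_{s-1}$ for every $s\ge1$. Hence
\[
\mu(R_0\cup\dots\cup R_{s-1})<\frac{2m\nu_s}{\Lambda-1}\le\frac{\nu_s}{4c}.
\]
So every test marked by one of the $m$ roots is climbing, and it is marked in
$R_0$. By Lemma~\ref{lem:cover}, there are at least $q^5/(2+q/m)\ge mq^4/2$ such
tests.
\end{proof}

\subsection{Small Tolerances}

We next choose labels that turn the rungs into consecutive loss levels.

\begin{lemma}\label{lem:address}
Let $R_0,\dots,R_{M-1}$ be a ladder and let $\delta\in\{1,2\}$. There is a labeling,
equal to $1$ on the test points and to $0$ or $\delta/2$ on the address points,
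with the following properties. We have $\Ls\le2q^7$, the members of $R_s$ have
excess $\delta s$, and all other core hypotheses have excess at least $\delta M$.
\end{lemma}

\begin{proof}
Under any labeling of this form, each hypothesis has loss $q^7$ on the test points
and at most $q^7$ on the address points. Let the \emph{score} of $h$ be the number
of address points with label $\delta/2$ at which $h=1$. At an address point $i$
with label $0$, the loss of $h$ is $h(i)$. At one with label $\delta/2$, it is
$h(i)-\delta h(i)$ plus a constant. All hypotheses have the same number of ones on
the address points, so
\[
L(h)=\text{constant}-\delta\cdot\mathrm{score}(h).
\]

Let $Z$ be the set of roots occurring in the ladder. For $z\in Z$ and $k\in[r]$, we
define penalties $f_{z,k,j}:\F\to\{0,\dots,M\}$. Suppose the ladder uses children of
$(z,k,a_1^*,\dots,a_{j_0-1}^*)$.
\begin{itemize}
\item For $j<j_0$, let $f_{z,k,j}(\alpha)=M\cdot\mathbf 1\{\alpha\ne a_j^*\}$.
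\item Let $f_{z,k,j_0}(\alpha)=s$ if the child $\alpha$ is used in $R_s$, and let
it be $M$ if that child is unused.
\item For $j>j_0$, let $f_{z,k,j}=0$.
\end{itemize}
If the block $(z,k)$ is unused, let all its penalties equal $M$. The sum
$\sum_jf_{z,k,j}(a_j)$ then equals $s$ when $(z,k,a)\in R_s$. It is at least $M$
when $(z,k,a)$ is in no rung.

For any root $z$, there are at most $Pr\le q^2/4$ arguments $x$ at which $p_z$
agrees with some $p_{z'}$, $z'\in Z\setminus\{z\}$. For each $z\in Z$, choose a set
$X_z$ of $q^2/2$ arguments with no such agreement, and fix $x_z\in X_z$. For all
$k,j,\alpha$, give the label $\delta/2$ to
\begin{itemize}
\item all $M$ points of the address $(x,p_z(x),k,j,\alpha)$, for
$x\in X_z\setminus\{x_z\}$;
\item exactly $M-f_{z,k,j}(\alpha)$ points of the address
$(x_z,p_z(x_z),k,j,\alpha)$.
\end{itemize}
All remaining address points get the label $0$. By the choice of $X_z$, these
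assignments do not conflict, and the points assigned for $z$ add nothing to the
scores of other roots in $Z$. Hence, for $z\in Z$,
\[
\mathrm{score}(z,k,a)=\frac{q^2rM}{2}-\sum_{j=1}^rf_{z,k,j}(a_j).
\]
A hypothesis whose root is outside $Z$ collects score from at most $q^2/4$
arguments $x$, and at most $rM$ from each. Its score is thus at most
$q^2rM/4\le q^2rM/2-M$. Since $R_0$ is nonempty, the largest score is $q^2rM/2$, and
the lemma follows.
\end{proof}

\begin{proposition}\label{prop:small}
Let $\mu$ be a positive measure on the core. Let $I$ be one of the following sets:
\[
\text{\rm(a)}\ [0,M),\qquad
\text{\rm(b)}\ \{t\in[0,M):\lfloor t\rfloor\text{ even}\},\qquad
\text{\rm(c)}\ \{t\in[0,M):\lfloor t\rfloor\text{ odd}\}.
\]
There are a labeling with $\Ls\le2q^7$ and at least $(8C+4)q^7$ test points, all
labeled $1$, at each of which every $t\in I$ fails. The labels lie in
$\{0,\frac12,1\}$ in case {\rm(a)}, and in $\{0,1\}$ in cases {\rm(b)} and {\rm(c)}.
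\end{proposition}

\begin{proof}
Take the ladder and the tests from Lemma~\ref{lem:ladder}. Under the labelings of
Lemma~\ref{lem:address}, all excesses are integers. Hiding a test point lowers the
loss of each marking hypothesis by one and leaves the others unchanged. So it
suffices to consider integer $t$.

For (a), apply Lemma~\ref{lem:address} with $\delta=1$, and for (b) with $\delta=2$.
Let $i$ be a point of one of our tests. A member of $R_0$ marks this test, so
$\min L_{-i}=\Ls-1$. Thus $\cH_{t,i}$ consists of the marking hypotheses of excess
at most $t$ and the nonmarking hypotheses of excess at most $t-1$. Write
$t=\delta s$. The first group contains all marking members of $R_s$, and the second
lies in $R_0\cup\dots\cup R_{s-1}$. For $s\ge1$, $t$ fails by \eqref{eq:climb}. For
$s=0$, it fails because the first group is nonempty and the second is empty.

For (c), replace $R_0$ by one of its nodes, and discard the at most $q^4$ tests
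marked by the root of that node. The remaining tests are still climbing. Apply
Lemma~\ref{lem:address} with $\delta=2$. Every hypothesis that marks a remaining
test now has excess at least $2$, so $\min L_{-i}=\Ls$. Thus $\cH_{t,i}$ consists of
the marking hypotheses of excess at most $t+1$ and the nonmarking hypotheses of
excess at most $t$. Write $t=2s-1$, so that $1\le s<M$. Again the first group
contains the marking members of $R_s$ and the second lies in the earlier rungs.
Hence $t$ fails.

In every case we keep at least $(m/2-1)q^4\ge(8C+4)q^4$ tests, with $q^3$ points
each.
\end{proof}

\subsection{Large Tolerances and the General Bound}

Large tolerances are defeated by a cluster of small diameter. Add to the core $K$
hypotheses $g_1,\dots,g_K$, equal to $1$ on the test points and $0$ on the address
points. Add $q^8$ \emph{flag} points, on which $g_1,\dots,g_K$ are $1$ and the core
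is $0$. Finally, for each $j\in[K]$, add a \emph{leg} of $\lfloor M/4\rfloor$ points,
on which $g_j$ is $1$ and all other hypotheses are $0$. The resulting class
$\cH(q,r)$ has at most $4q^8$ points.

\begin{lemma}\label{lem:vc}
The VC dimension of $\cH(q,r)$ is at most $4r+1$. If $r=1$, it is at most $2$.
\end{lemma}

\begin{proof}
Let the \emph{support} of a test point be the set of hypotheses that are $0$ there.
For any other point, let it be the set of hypotheses that are $1$ there. In a
shattered set of $s\ge2$ points, no two supports are nested or disjoint. This
excludes leg points, whose supports are singletons. It also excludes flag points,
whose support is disjoint from the core.

Identify $[r]$ with a subset of $\F_q$. The core then lies in
$\F^r\times\F_q\times\F^r$, which has dimension $4r+1$ over $\F_q$. The $s$ supports
are intersections of the core with affine subspaces $A_1,\dots,A_s$. Shattering
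provides a hypothesis in all of them and, for each $j$, a hypothesis in all but
$A_j$. Starting from the whole space, the chain
$A_1,\,A_1\cap A_2,\,\dots,\,A_1\cap\dots\cap A_s$ therefore decreases strictly at
every step and ends with a nonempty set. So $s\le4r+1$.

If $r=1$, the supports of address points are singletons, so only test points can
occur. Their supports are determined by affine conditions on $z\in\F\cong\F_q^2$,
and the same argument gives $s\le2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $C,c\ge1$, let $n\ge n_0(C,c)$, and let $2\le d\le n^{1/50}$. There are a class
$\cH\subseteq\{0,1\}^n$ of VC dimension at most $d$ and an integer
\[
M\ge\frac{d\log n}{136\log\Lambda}
\]
such that the following hold for every $c$-stable instance of MLSA.
\begin{enumerate}
\item[\rm(i)] If at least half of the entries of $\cT$ are at least $M/2$, then
some labeling has $\Ls=0$ and $\Err\ge M/32$.
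\item[\rm(ii)] In classification, if $t_{\max}<M$, then some labeling has
$\Err\ge C\Ls+n^{3/4}$.
\item[\rm(iii)] In regression, if at least half of the entries of $\cT$ are less
than $M$, then some labeling has $\Err\ge C\Ls+n^{3/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q$ be the largest power of four with $4q^8\le n$, and let
$r=\max\{1,\lfloor(d-1)/4\rfloor\}\ge d/8$. Then $\sqrt q=\Theta(n^{1/16})$ and
$M\le n^{1/50}\log n$. For large $n$, it follows that \eqref{eq:adm} holds, that
$D\ge\log n/(17\log\Lambda)$, and that $q^7\ge n^{3/4}$. Take $\cH=\cH(q,r)$. Its VC
dimension is at most $d$ by Lemma~\ref{lem:vc}.

For (i), let $y$ be the lightest of $g_1,\dots,g_K$, and let $i$ be a point of its
leg. Each $g_j$ has loss at most $M/2$, so it belongs to $\cH_{t,i}$ for all
$t\ge M/2$. Only the lightest one equals $1$ at $i$, and $K-1>4c$. Hence every such
$t$ fails at $i$. Lemma~\ref{lem:fail} gives $\Err\ge\lfloor M/4\rfloor/4\ge M/32$.

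For (ii), one of the sets (b) and (c) in Proposition~\ref{prop:small} contains at
least half of the entries of $\cT$. For (iii), the set (a) does. Take the
corresponding labeling, and extend it by $0$ to the flags and legs. Each $g_j$ then
has loss at least $q^8>2q^7+M+1$, so it affects neither the minima nor the sets
$\cH_{t,i}$ with $t<M$. By Lemma~\ref{lem:fail},
\[
\Err\ge(2C+1)q^7\ge C\Ls+q^7\ge C\Ls+n^{3/4}.\qedhere
\]
\end{proof}

The remainder in the general theorem of \citet{qx} is proportional to $t_{\max}+1$
for these losses. By (ii) and (iii), a grid with $t_{\max}=o(d\log n)$ cannot give a
constant leading factor with such a remainder, whichever measure is used. The next
two sections bound the remainder of the algorithm itself.

\section{Application to Classification with $0$--$1$ Loss}\label{sec:class}

Let $\kappa=1/(5000\log\Lambda)$, which is of order $1/\log(2Cc)$.

\begin{corollary}\label{cor:class}
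On the class of Theorem~\ref{thm:main}, every $c$-stable instance of MLSA with a
regular grid admits a binary labeling with
\[
\Err\ge C\Ls+\kappa\,d\log n .
\]
\end{corollary}

\begin{proof}
If $t_{\max}\ge M$, regularity lets us apply Theorem~\ref{thm:main}(i). Otherwise
we apply (ii).
\end{proof}

The bound $\Err\le16\Ls+400\,d\log n$ of \citet{qx} uses the counting measure,
majority vote and a regular grid. So for $C\ge16$ and $c\ge2$, the best worst-case
remainder in this family is $\Theta(d\log n)$. The counting measure is already
optimal up to constants, and the gap to \citet{long} belongs to the algorithm.

Regularity enters because of parity. With binary labels, our rungs are two units
apart, so a ladder defeats only every other tolerance. For arbitrary grids of
integers we can still rule out the optimal rate, although without the sharp growth
in $n$.

\begin{theorem}\label{thm:integer}
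For all $C,c,R\ge1$, there is a finite class of VC dimension at most $3$ on which
every $c$-stable instance whose grid consists of distinct integers admits a binary
labeling with $\Err>C\Ls+R$.
\end{theorem}

\begin{proof}
Let $N_0=\lceil2R\rceil$ and $J=16N_0$. Let $\cG_0$ consist of a single hypothesis on
$N_0$ points. For $j\in[J]$, let $\cG_j$ be a core class with $r=1$, parameter $q_j$,
ladder length $M_j$ and $N_j\ge M_j$ points. Choose the $q_j$ so that
\eqref{eq:adm} holds, $q_j^7>R$, and $M_{j+1}\ge8N_j$.

Take $K$ copies of each $\cG_j$ on disjoint sets of points. Give each copy $3N_j$
flag points of its own, on which its hypotheses are $1$. Extend every hypothesis by
$0$ outside the points and flags of its copy. A shattered set must lie within one
copy, since some hypothesis is $1$ on all of it. The other copies add only the zero
pattern there, and adding one pattern raises the VC dimension by at most one. So the
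VC dimension is at most $3$ by Lemma~\ref{lem:vc}.

Given $j$, label the points of the lightest copy of $\cG_j$ in any way, its flags by
$1$, and all other points by $0$. Two facts follow.
\begin{itemize}
\item Hypotheses outside this copy have loss at least $3N_j\ge\Ls+2N_j$. So for
$t<N_j$, the sets $\cH_{t,i}$ are those of the copy alone.
\item All hypotheses in the $K$ copies of $\cG_j$ have loss at most $8N_j$. As
$K-1>4c$, every $t\ge8N_j$ fails at every point labeled $1$.
\end{itemize}
If at least half of $\cT$ is at least $8N_0$, label the lightest copy of $\cG_0$ by
its own hypothesis. Then $\Ls=0$ and $\Err\ge3N_0/4>R$.

Otherwise $|\cT|<16N_0=J$, since the entries are distinct nonnegative integers. So
one of the disjoint intervals $[M_j,8N_j)$, $j\in[J]$, misses $\cT$. In the lightest
copy of this $\cG_j$, apply Proposition~\ref{prop:small} with the parity that is more
frequent among the entries below $M_j$. At the resulting test points, at least half
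of these entries fail, and so do all larger entries. By Lemma~\ref{lem:fail},
$\Err\ge C\Ls+q_j^7>C\Ls+R$.
\end{proof}

We now show that the condition $d\ge2$ in Corollary~\ref{cor:class} cannot be
dropped.

\begin{proposition}\label{prop:one}
Every binary class of VC dimension at most $1$ has a measure for which MLSA, with
weighted majority and $\cT=\{1,3,5\}$, satisfies $\Err\le4\Ls+12$ on all binary
labelings.
\end{proposition}

\begin{proof}
Fix $h_0\in\cH$. Any two of the sets $\{h:h(i)\ne h_0(i)\}$ are nested or disjoint,
since otherwise two points would be shattered. So $\cH$ can be ordered in such a way
that all these sets are intervals. For each $i$, the value $h(i)$ then changes at
most twice along the order. Give the $j$th hypothesis mass $3^{-j}$, so that weighted
majority follows the first hypothesis of a set.

Let $f_s$ be the first hypothesis of excess at most $s$. The set $\cH_{t,i}$ contains
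every hypothesis of excess at most $t-1$, and none of excess greater than $t+1$. Its
first member therefore lies between $f_{t+1}$ and $f_{t-1}$. Suppose that
$f_0,f_2,f_4,f_6$ are all correct at $i$. Each wrong vote then forces two changes of
value within its own segment of the order. So at most one vote is wrong, and the
median is correct. Hence $\Err\le\sum_{s\in\{0,2,4,6\}}L(f_s)\le4\Ls+12$.
\end{proof}

\section{Application to Regression with Convex Loss}\label{sec:reg}

Under the absolute or squared loss, the label $1/2$ removes the parity obstruction,
and no condition on the grid is needed.

\begin{corollary}\label{cor:reg}
On the class of Theorem~\ref{thm:main}, under the absolute or squared loss, every
$c$-stable instance of MLSA admits a labeling in $\{0,\frac12,1\}^n$ with
\[
\Err\ge C\Ls+\kappa\,d\log n .
\]
\end{corollary}

\begin{proof}
Every grid satisfies the hypothesis of Theorem~\ref{thm:main}(i) or that of (iii).
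\end{proof}

For these losses, \citet{qx} prove $\Err\le8\Ls+104\log|\cH|$. By Sauer's lemma,
Corollary~\ref{cor:reg} is therefore tight. Other algorithms achieve remainder
$O(d)$ on the same class. Indeed, round each label to a nearest element of $\{0,1\}$,
and run the rule of \citet{long}. The best hypothesis disagrees with at most $4\Ls$
rounded labels. At a point where the rounded label is predicted correctly, the loss
is no larger than that of any hypothesis. Thus $\Err\le\Ls+15(4\Ls+d)$.

The labelings of Proposition~\ref{prop:small} have large $\Ls$, so one might try to
tune the instance to $\Ls$. The next theorem shows that this cannot give a bounded
remainder with regular grids.

\begin{theorem}\label{thm:tuned}
Consider the absolute or squared loss, and let $c\ge1$ and $n\ge n_0(c)$. There is a
class $\cH\subseteq[0,1]^n$ of pseudo-dimension at most $3$ on which some rule
achieves $\Err=O(\Ls+1)$, while every $c$-stable instance of MLSA with a regular grid
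admits a labeling with
\[
\Ls=2\qquad\text{and}\qquad\Err\ge\tfrac1{50}\log\log n .
\]
\end{theorem}

\begin{proof}
Let $\tau=\lfloor\frac13\log_2\log n\rfloor$, $V=4^\tau$, $K'=\lceil4cV\rceil$ and
$\beta=2^{-1/p}$. Let $A$ and $B$ be disjoint sets of size $V$. We build a tree of
depth $\tau$ whose vertices $u$ carry pairs of sets $(A_u,B_u)$. The top vertex
carries $(A,B)$. For every choice of subsets $A'\subset A_u$ and $B'\subset B_u$ of
half the size, an internal vertex $u$ has $K'$ children carrying $(A',B')$.

The hypotheses are the triples $(v,a,b)$, where $v$ is a leaf, $a\in A_v$ and
$b\in B_v$. The points are the elements of $A\cup B$ and the vertices other than the
top one. On $A\cup B$, the hypothesis $(v,a,b)$ is $0$ at $a$ and $b$, and $1$
elsewhere. On the tree, it is $\beta$ along the path to $v$, and $0$ elsewhere. There
are $\exp(O(\tau4^\tau))\le n$ points.

Each point takes two values, at distance at least $1/2$. No two tree points can be
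shattered, nor two points of $A$, nor two points of $B$. So the pseudo-dimension is
at most $3$, and the rounding argument above gives a rule with $\Err=O(\Ls+1)$.

Given $\mu$, we choose a path $u_\tau,\dots,u_0$ from the top vertex to a leaf. Write
$\mu(u)$ for the mass of the hypotheses below $u$. At $u_s$, the \emph{weight} of an
element of $A_{u_s}\cup B_{u_s}$ is the mass of the hypotheses below $u_s$ that are
$0$ there. Split each side into a heavier and a lighter half. Let $\theta_A$ and
$\theta_B$ be the smallest weights in the two heavier halves. Both are positive.

Suppose that $\theta_A\ge\theta_B$, the other case being symmetric. Let $A'$ be the
heavier half of $A_{u_s}$, and let $B'$ be the lighter half of $B_{u_s}$. The $K'$
children carrying $(A',B')$ have total mass at most $V\theta_B/2$. Let $u_{s-1}$ be
the lightest of them. Then $\mu(u_{s-1})\le\theta_A/(8c)$, so every element of $A'$
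has weight greater than $4c\,\mu(u_{s-1})$. We say that level $s$ \emph{favors} side
$A$. By convention, level $0$ favors both sides.

Label $A\cup B$ by $1$, the chosen path by $\beta$, and the rest of the tree by $0$.
Since $\ell(0,\beta)=1/2$, a hypothesis has loss $2+s$, where $s$ is the least index
for which it lies below $u_s$. In particular, $\Ls=2$.

Suppose that $t_{\max}\le\tau$. Let $i\in A_{u_0}\cup B_{u_0}$ and
$s=\lfloor t\rfloor$. Then $\cH_{t,i}$ consists of the hypotheses below $u_s$ that are
$0$ at $i$, together with all hypotheses below $u_{s-1}$ if $s\ge1$. So $t$ fails at
$i$ whenever level $s$ favors the side of $i$. One side is favored by at least half
of $\cT$, and it has $2^\tau$ elements at $u_0$. Hence $\Err\ge2^\tau/4$.

Suppose instead that $t_{\max}>\tau$, so that at least half of $\cT$ exceeds
$\tau/2$. Let $s+1\le\tau/2<t$. The level set at the point $u_s$ contains all
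hypotheses below $u_{s+1}$. Only those below $u_s$ take the value $\beta$ there, and
$u_s$ is the lightest of $K'>4c+1$ children. So $t$ fails at $u_s$, and
$\Err\ge\lfloor\tau/2\rfloor/8$. Both bounds exceed $\frac1{50}\log\log n$ for large
$n$.
\end{proof}

\section{Extension to Exponential Weights and Regularized ERM}\label{sec:ew}

We return to classification and replace level sets by soft weights.
\emph{Exponential weights}, with a prior $\mu$ on $\cH$ and inverse temperature
$\eta\ge0$, predicts at $i$ by majority under the weights
$\mu(h)e^{-\eta L_{-i}(h)}$. \emph{Regularized ERM} predicts with a minimizer of
$L_{-i}(h)+\psi(h)$, where $\psi:\cH\to\mathbb R\cup\{+\infty\}$ is not identically
infinite. Ties are broken arbitrarily. The choices of $\mu$, $\eta$ and $\psi$ may
depend on the class and all covariates, and $\mu$ need not have full support. The
symbols in this section are independent of those in Section~\ref{sec:ladder}.

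\begin{theorem}\label{thm:ew}
For every $C\ge1$ there are $d_0$, $n_0$ and $\kappa'>0$ with the following property.
For $n\ge n_0$ and $d_0\le d\le\sqrt n$, there are a class
$\cH\subseteq\{0,1\}^n$ of VC dimension at most $d$ and an integer $\rho$ such that
every exponential weights rule and every regularized ERM admit a labeling with
\[
\Ls=\rho\qquad\text{and}\qquad\Err\ge C\Ls+\kappa'd\log n .
\]
\end{theorem}

\begin{proof}
Let $m=\lceil4C\rceil+4$, $V=8m$, $k=d_0=4m^2$, $N=V^k$ and $\eta_0=2\log N$. These
depend only on $C$. Put
\[
Q=\lfloor n^{1/4}\rfloor,\qquad
b=\Bigl\lfloor\frac{\log(Q/4)}{2\eta_0}\Bigr\rfloor,\qquad
w=\Bigl\lfloor\frac{db}{4m^2}\Bigr\rfloor,\qquad \rho=8mw .
\]
For large $n$, we have $w\ge1$ and $\rho\ge\kappa'd\log n$ with some
$\kappa'=\kappa'(C)>0$.

The class has two parts on disjoint sets of points. Each hypothesis is $0$ except
where stated.
\begin{itemize}
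\item The first part has a \emph{leg} of $b$ points for each pair in $[d]\times[Q]$.
Each $v\in[Q]^d$ is a hypothesis, equal to $1$ on the legs $(j,v_j)$, $j\in[d]$.
\item The second part has a \emph{cell} of $w$ points for each pair in
$[k]\times[V]$. Each $z\in[V]^k$ is a hypothesis, equal to $1$ on the cells $(j,z_j)$,
$j\in[k]$, and on a private \emph{petal} of $4mw$ points.
\end{itemize}
Add $\rho$ dummy points, on which all hypotheses are $0$. For large $n$, there are at
most $n$ points in total. A shattered set with at least two points lies in one part,
contains no petal point, and has at most one point for each index $j$. So the VC
dimension is at most $\max\{d,k\}=d$.

It suffices to find a labeling, zero on the dummy points, with $\Ls\le\rho$ and at
least $2m^2w$ mistakes on the other points. Indeed,
$2m^2w=m\rho/4\ge(C+1)\rho$. Flipping $\rho-\Ls$ dummy labels then makes $\Ls=\rho$
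without changing the normalized weights or the minimizers. The mistakes found below do
not rely on ties, so they persist.

\medskip\noindent\emph{Case 1: exponential weights with $\eta\le\eta_0$.}
Let the labeling be a uniformly random $v\in[Q]^d$, so that $\Ls=0$. Fix $j$. Let
$\pi$ be the normalized exponential weights computed without the legs $(j,\cdot)$.
Then $\pi$ is independent of $v_j$. Every hypothesis has loss between $0$ and $2b$ on
these legs. So at any point of the leg $(j,v_j)$, the share of the LOO weight on the
correct label is at most
\[
e^{2\eta b}\,\pi\{h:h=1\text{ on the leg }(j,v_j)\}.
\]
The expectation of this quantity is at most $e^{2\eta b}/Q\le1/4$. With probability
at least $1/2$ it is below $1/2$, and then the whole leg is mispredicted. Summing over
$j$, some $v$ causes at least $db/2\ge2m^2w$ mistakes.

\medskip\noindent\emph{Case 2: $\eta>\eta_0$, or regularized ERM.}
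For exponential weights, put $\psi=-\eta^{-1}\log\mu$. We use labelings that vanish
outside the second part. Define the \emph{energy} $E(h)=L(h)+\psi(h)$. Merge the
hypotheses of the first part into one candidate $\bot$, which is $0$ on the second
part. Its energy is $-\eta^{-1}\log\sum_ve^{-\eta E(v)}$ for exponential weights, and
$\min_vE(v)$ for regularized ERM. There are now $N+1$ candidates. Changing a label in
the second part changes the energy of each candidate by the change in its loss at that
point. We claim:
\begin{quote}
$(*)$ If the energy of a candidate is within $1/2$ of the minimum $E_{\min}$, then the
rule errs at every point of the second part where that candidate errs.
\end{quote}
Hiding such a point lowers the energy of the candidate to at most $E_{\min}-1/2$. The
at most $N$ candidates that are correct there keep energy at least $E_{\min}$. This
proves $(*)$ for regularized ERM. It also proves it for exponential weights, since
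$e^{\eta/2}>N$.

For $z\in[V]^k$, let $y^z$ be $1$ on the cells $(j,z_j)$ and $0$ elsewhere. This
labeling has $\Ls\le4mw$. Let $f(z)$ be a candidate of least energy under $y^z$. If
some $f(z)$ is $0$ on at least $k/2$ of the cells $(j,z_j)$, then $(*)$ gives
$kw/2=2m^2w$ mistakes, and we are done.

Otherwise, every $f(z)$ lies in $[V]^k$ and agrees with $z$ in more than half of the
coordinates. By averaging, there are an index $j$ and a line in direction $j$ that
contains at least $V/2=4m$ elements $z$ with $f(z)_j=z_j$. The corresponding
hypotheses $f(z)$ are distinct. Fix one labeling $y$ from this line. Any other
labeling from the line differs from $y$ at $2w$ points, which changes each energy by
at most $2w$. So under $y$, each of these $4m$ hypotheses has energy at most
$E_{\min}+4w$.

Write their energies as $E(h)=E_{\min}+2s_h+\theta_h$, with integers $0\le s_h\le2w$
and $\theta_h\in[0,2)$. Select $m$ of them whose values $\theta_h$ lie in a common
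interval of length $1/2$. For each selected $h$, flip $s_h+1$ labels of its petal to
$1$. One such flip lowers the energy of $h$ by $1$ and raises all other energies by
$1$. Up to a common shift, a selected $h$ now has energy $E_{\min}+\theta_h-2$, and
every other candidate has energy at least $E_{\min}$.

All selected hypotheses are therefore within $1/2$ of the new minimum. Each still errs
on at least $4mw-(2w+1)\ge2mw$ points of its own petal. By $(*)$, the rule makes at
least $2m^2w$ mistakes. Finally, $\Ls\le4mw+m(2w+1)\le\rho$.
\end{proof}

The value $\rho$ is fixed before the rule is chosen, so the theorem covers rules tuned
to $\Ls$. For exponential weights it is tight, by a short stability argument in the
spirit of \citet{hrw}. Take the uniform prior and $\eta=1$. Let $\pi\propto e^{-L}$,
and let $p_i=\pi\{h:h(i)\ne y_i\}$. A mistake at $i$ requires $ep_i\ge1-p_i$. Also,
$\sum_ip_i=\mathbb E_\pi L$ is the entropy of $\pi$ minus $\log\sum_he^{-L(h)}$, which
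is at most $\log|\cH|+\Ls$. Hence $\Err\le(1+e)(\Ls+\log|\cH|)$.

\section{Conclusion}

For VC dimension at least two, the best worst-case remainder of MLSA is
$\Theta(d\log n)$, over all grids in regression and over regular grids in
classification. For large enough $d$, the same is true of exponential weights. A
measure adapted to the covariates removes the logarithm on realizable samples and in
VC dimension one, but in general it gains only a constant factor.

Several cases remain open. We have not optimized the range $d\le n^{1/50}$. For
irregular grids under the $0$--$1$ loss, we prove only that $t_{\max}$ must be
$\Omega(d\log n)$ and that grids of distinct integers have unbounded remainder. For
MLSA tuned to $\Ls$, our bound is $\Omega(\log\log n)$ and is proved only in
regression. Finally, our lower bounds do not cover measures that change with the
held-out index, which lie outside the framework of \citet{qx}.

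\end{document}
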